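# Envelope likelihood ratios with many immaterial predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dimension $m$ of a predictor envelope, which is the number of population partial least squares (PLS) components, can be chosen by a likelihood ratio test. We study this test when the number $p$ of predictors may be proportional to the sample size $n$. Suppose that the data are normal, that $m$ and the number $r$ of responses are fixed, and that $p\le\gamma n$ with $\gamma<1$. We show that the smallest critical value valid over the entire null hypothesis is $-nr\log(1-p/n)+O(\sqrt p)$. No condition is placed on the eigenvalues of the predictors or on the strength of the signal. We then show that recalibration cannot rescue the test. If $p/n^{2/3}\to\infty$, every valid non-random critical value gives power tending to zero against well-conditioned alternatives whose extra coefficient is a small multiple of $p/n$. When $p$ is proportional to $n$ that coefficient can be held fixed, and for $r=1$ a different test detects it.

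## 1 Introduction

Any application of PLS requires a choice of the number of components. Building on Helland (1990) and Cook, Li and Chiaromonte (2010), Cook, Helland and Su (2013; hereinafter CHS) identified this number with the dimension $m$ of an envelope. Their Proposition 4.4 states that, for normal data with $p$ fixed, the likelihood ratio statistic $T_m$ is asymptotically chi-squared on $(p-m)r$ degrees of freedom. They proposed estimating $m$ by testing successive values. In chemometrics, however, $p$ is rarely negligible relative to $n$. The meat data of CHS have $n=103$ and $p=50$.

For a linear hypothesis on regression coefficients, the null distribution is that of Wilks's lambda, and its behavior for large $p$ is well understood (He, Jiang, Wen and Xu, 2021). The envelope problem is harder. The statistic is a minimum over a manifold of dimension $m(p-m)$, and its null distribution depends on the signal and on all the eigenvalues of the predictors. The null hypothesis also has singular points, where chi-squared limits can fail (Drton, 2009). The closest earlier work is that of Schott (2013), who found the limit of the null distribution for response envelopes as some nuisance parameters diverge, and assessed its accuracy by simulation. Zhang and Mai (2018) gave consistent selection criteria in fixed dimension. We know of no published result that determines the worst null behavior of $T_m$ when $p$ is proportional to $n$.

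Our goal is to find how far the test of CHS can be extended. The main step is an inequality: adding independent normal predictors raises the minimized envelope objective function by no more than a sampling fluctuation, whatever their variances. It follows that $T_m$ can hardly exceed the Wilks statistic that would be used if the envelope were known. An example shows that the Wilks level is reached. At well-conditioned models, in contrast, $T_m$ lies below that level by at least a multiple of $p^2/n$, up to fluctuations of order $\sqrt p$. A critical value large enough for the first kind of model therefore misses alternatives near the second.

Section 2 reviews the statistic. Section 3 gives the inequality, the example and the resulting critical values. Section 4 establishes the limits of recalibration, and Section 5 discusses what remains open. Proofs are in Appendix A.

We write $P_A$ for the orthogonal projection onto $\mathrm{span}(A)$ and $Q_A=I-P_A$. The determinant is $|A|$, while $\|A\|$ and $\langle A,B\rangle$ are the Frobenius norm and inner product. The sample covariance matrix of $a$ is $S_a$, and that of the residuals from the regression of $a$ on $b$ is $S_{a|b}$. Both use the divisor $n$. The letter $C$ denotes a constant that may change from line to line. It is absolute in Section 3 and in the corresponding proofs.

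## 2 Envelopes and the likelihood ratio

### 2.1 Review of the statistic

The data are $n>p+r$ observations on $x\in\mathbb R^p$ and $y\in\mathbb R^r$. Let $\beta=\Sigma_x^{-1}\Sigma_{xy}$. The envelope is the smallest reducing subspace of $\Sigma_x$ that contains $\mathrm{span}(\beta)$.

For $1\le m<p$, let $\mathcal H_m$ be the hypothesis that the observations are independent copies of a nonsingular normal vector whose envelope has dimension at most $m$. For normal vectors, this dimension condition says that there is an orthogonal matrix $(\Gamma,\Gamma_0)$, with $\Gamma\in\mathbb R^{p\times m}$, such that $\Gamma_0^Tx$ is independent of $(\Gamma^Tx,y)$. We call $\Gamma_0^Tx$ immaterial. The *size* of a test is the supremum of its rejection probability over $\mathcal H_m$.

For an orthogonal matrix $(G,G_0)$ put
$$
\ell(G)=\log|S_{(G^Tx,\,y)}|+\log|S_{G_0^Tx}|-\log|S_{(x,y)}|=-\sum_i\log(1-\hat\rho_i^2), \tag{1}
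$$
where the $\hat\rho_i$ are the sample canonical correlations between $(G^Tx,y)$ and $G_0^Tx$. The statistic of CHS is $T_m=n\min\ell(G)$, the minimum being over $G$ with $m$ columns. We will use their Lemma 6.2, which states that $|G_0^TAG_0|=|A|\,|G^TA^{-1}G|$ for nonsingular $A$. It gives $\ell(G)=L(G)+\log|S_y|-\log|S_{y|x}|$, where
$$
L(G)=\log|G^TS_{x|y}G|+\log|G^TS_x^{-1}G|-2\log|G^TG|. \tag{2}
$$
The last term makes $L$ a function of $\mathrm{span}(G)$ for every $G$ of full column rank. Let $L_u(x)$ be the global minimum of (2) over $u$-dimensional subspaces. Define $L_u(\Gamma^Tx)$ in the same way, with $\Gamma^Tx$ as the only predictors.

### 2.2 The Wilks benchmark

If $\Gamma$ were known, we could test that $\Gamma_0^T\beta=0$ by using $\Lambda=|S_{y|x}|/|S_{y|\Gamma^Tx}|$. Since $L_m(\Gamma^Tx)=\log|S_{y|\Gamma^Tx}|-\log|S_y|$,
$$
T_m/n=-\log\Lambda+L_m(x)-L_m(\Gamma^Tx). \tag{3}
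$$
Under $\mathcal H_m$, $\Lambda$ has the Wilks distribution (Anderson, 2003, Section 8.4). This is the law of a product of independent variables
$$
\mathrm{Beta}\{(n-1-j-i)/2,\ 1/2\},\qquad m\le j<p,\quad 1\le i\le r. \tag{4}
$$
Let $w_\alpha$ be the upper $\alpha$ quantile of $-n\log\Lambda$, and put
$$
v=\frac1{n-p}-\frac1{n-m},\qquad a_n=-nr\log(1-p/n).
$$
We will see that $\mathrm{var}(\log\Lambda)\ge2rv$. We will also see that, for fixed $m$ and $r$ and $p\le\gamma n$ with $\gamma<1$,
$$
-n\log\Lambda=a_n+O_p(\sqrt p). \tag{5}
$$

## 3 The worst null behavior

### 3.1 Adding immaterial predictors

The obvious bound $T_m\le n\ell(\Gamma)$ is approximately $(1+m/r)a_n$ for large $p$. The following proposition shows that minimizing over $G$ always removes the excess.

**Proposition 3.1** *Let $1\le u\le m<p$, $n>p+r$ and $n-p\ge u^2+11$. Suppose that the observations on $\Gamma_0^Tx$ are independent copies of a nonsingular normal vector and are independent of the data on $(\Gamma^Tx,y)$. Suppose also that $S_{(\Gamma^Tx,\,y)}$ is nonsingular almost surely. Then*
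$$
\mathbb E\{L_u(x)-L_u(\Gamma^Tx)\}_+\le Cu^2\sqrt v .
$$
*In particular, under $\mathcal H_m$ with $n-p\ge m^2+11$,*
$$
\mathbb E(T_m/n+\log\Lambda)_+\le Cm^2\sqrt v. \tag{6}
$$

The bound involves no eigenvalue, eigenvalue gap or regression coefficient, and it does not grow with $r$. The data on $(\Gamma^Tx,y)$ may have any distribution. The fitted dimension $u$ may also be too small, so the first conclusion applies to under-specified fits.

The proof adds the immaterial predictors one at a time, a familiar device in random matrix theory (Bai and Silverstein, 2010). At each step we move the fitted subspace so that the leading term in a bound on the change in $L$ is a quadratic form with trace zero. The required move can be very large when one fitted component is nearly useless. We prevent this by charging a small penalty for each component. The penalty appears only in the proof.

### 3.2 A matching example

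The next result shows that $\Lambda$ cannot be replaced by a stochastically smaller benchmark for $T_m$. The idea of sending nuisance parameters to infinity is that of Schott (2013).

**Proposition 3.2** *Let $1\le m<p$ and $n>p+r$. For every real $c$,*
$$
\sup_{\mathcal H_m}\Pr(T_m>c)\ge\Pr(-n\log\Lambda>c).
$$

For fixed $m$ and $r$ the chi-squared critical value is $rp+O(\sqrt p)$, whereas $a_n\ge rp+rp^2/(2n)$. By (5), the size of the chi-squared test therefore tends to one if $p/n^{2/3}\to\infty$ and $p\le\gamma n$. With the dimensions of the meat data and $m=r=1$, the nominal 5% test has size at least about $\Pr(F_{49,52}>0.96)$, which exceeds one half.

### 3.3 Critical values

Combining the two propositions gives the following.

**Corollary 3.1** *Let $0<\alpha<1$ and $1\le m<p$.*

*(a) Fix $m$, $r$ and $\gamma<1$. As $n\to\infty$, uniformly in $p\le\gamma n$, the smallest critical value for $T_m$ that has size at most $\alpha$ is*
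$$
-nr\log(1-p/n)+O(\sqrt p).
$$

*(b) If $n>p+r$ and $n-p\ge m^2+11$, then*
$$
\alpha\le\sup_{\mathcal H_m}\Pr(T_m>w_\alpha)\le\alpha+Cm\,r^{-1/4}.
$$

The remainder in (a) has the order of the standard deviation of $-n\log\Lambda$ itself. Under the conditions of (b), the Wilks quantile gives asymptotically exact size whenever $r/m^4\to\infty$, even if $p/n\to1$.

## 4 Limits of recalibration

Throughout this section $m\ge1$ and $r$ are fixed, $p\to\infty$ and $p\le\gamma n$ with $\gamma<1$.

### 4.1 Well-conditioned models

The example behind Proposition 3.2 has widely separated eigenvalues. When the eigenvalues are comparable, the statistic is systematically smaller.

**Proposition 4.1** *Assume $\mathcal H_m$. Let $\mathrm{var}(\Gamma^Tx,y)$ remain in a fixed compact set of positive definite matrices, each with envelope dimension exactly $m$. Let the eigenvalues of $\mathrm{var}(\Gamma_0^Tx)$ remain in a fixed compact subset of $(0,\infty)$. Then there is a constant $c>0$ such that*
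$$
T_m\le a_n-c\,p^2/n+O_p(\sqrt p).
$$

The shortfall $p^2/n$ overtakes the fluctuations $\sqrt p$ once $p$ passes $n^{2/3}$.

### 4.2 Alternatives that every valid critical value misses

Fix any nonsingular normal law for $(x_1,y)$, with $x_1\in\mathbb R^m$, whose envelope has dimension $m$. Let $x_*$ be a normal scalar whose variance is fixed, positive and not an eigenvalue of $\mathrm{var}(x_1)$. Let $x_2\in\mathbb R^{p-m-1}$ be normal, with covariance eigenvalues in a fixed compact subset of $(0,\infty)$. Take $(x_1,y)$, $x_*$ and $x_2$ to be independent.

Use $(x_1,x_*,x_2)$ as the predictors, and add $\theta x_*$ to the first response. For $\theta\ne0$ the envelope has dimension $m+1$.

**Proposition 4.2** *For these models the following statements hold.*

*(a) There is a constant $c'>0$ with the following property. Suppose that $p/n^{2/3}\to\infty$ and $0<|\theta|\le c'p/n$. If $c_n$ are non-random critical values for $T_m$ with size at most $\alpha<1$, then $\Pr(T_m>c_n)\to0$.*

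*(b) If $r=1$, there is a test of $\mathcal H_m$ whose size tends to zero and whose power tends to one for every fixed $\theta\ne0$.*

When $p/n$ has a positive limit, part (a) covers a fixed coefficient $\theta$. The sequential procedure of CHS, run with any valid non-random critical values, then selects too few components with probability tending to one. Part (b) shows that, with one response, the information needed to reject is present in the data.

## 5 Discussion

For fixed $m$ and $r$, the worst null behavior of the envelope likelihood ratio is that of Wilks's lambda, to within a bounded number of standard deviations. Beyond $p\asymp n^{2/3}$ the statistic at well-conditioned null models lies an unbounded number of standard deviations below this level. No multiplier or critical value that depends only on $n$, $p$, $m$ and $r$ can remove the difference. Proposition 4.2 does not rule out data-dependent calibration.

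We have not proved that the Wilks quantile has size exactly $\alpha$ for fixed $r$, even asymptotically, and we have not sought a numerically useful constant in (6). We leave open whether $T_m$ is stochastically no larger than $-n\log\Lambda$ at every sample size. Our results concern the global minimum of $L$. A local minimum can give a larger statistic.

## Appendix A: Proofs

### Proposition 3.1

Let $N=n-1$. Premultiply the data by an $N\times n$ matrix whose rows are orthonormal and orthogonal to the vector of ones. Rotate the predictors so that the first $m$ are $\Gamma^Tx$ and the rest are the population principal components of $\Gamma_0^Tx$. This rotation does not change $L_u$. Each of the last $p-m$ columns is now $N(0,\sigma^2I_N)$, for its own $\sigma$, and is independent of the responses and of the other columns.

Let $Y$ be the response matrix. For $m\le j<p$, let $X$ hold the first $j$ columns, and in this proof let $x$ denote the next column. Put $W=X^TX$ and $M=X^TQ_YX$. These matrices may replace $S_x$ and $S_{x|y}$ in (2). For $0<\eta\le1$ define
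$$
J(X)=\min_{0\le k\le u}\{L_k(X)+\eta k\},\qquad L_0=0 .
$$
We will show that
$$
J(X,x)-J(X)\le U+R, \tag{7}
$$
where $R\ge0$ and
$$
\mathbb E(U\mid X,Y)=0,\qquad \mathbb EU^2\le\frac{Cu}{(n-j)^2},\qquad \mathbb ER\le\frac{Cu^3}{\eta(n-j)^2}.
$$

To see that this suffices, note first that $L_{k+1}\le L_k$. Indeed, $L(G)=\log|G^TMG|+\log|G_0^TWG_0|-\log|W|$ for orthogonal $(G,G_0)$. Choose $G_0$ to make $G_0^TWG_0$ diagonal and move one of its columns $g$ into $G$. The second determinant is divided by $g^TWg$, and the first is multiplied by at most $g^TMg\le g^TWg$.

Hence $L_u\le J\le L_u+\eta u$. Sum (7) over $j$. The $U$'s are martingale differences and $\sum_j(n-j)^{-2}\le v$, so the expectation in the proposition is at most
$$
u\eta+C\sqrt{uv}+Cu^3v/\eta .
$$
Taking $\eta=u\sqrt v\le1$ proves the first assertion, and (6) follows from (3).

It remains to prove (7). Let $k$ attain $J(X)$ and let the semi-orthogonal matrix $G$ attain $L_k(X)$, both chosen measurably. If $k=0$, take $U=R=0$. Otherwise put
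$$
\Delta=G^TMG,\quad \Psi=G^TW^{-1}G,\quad F=Q_YXG\Delta^{-1},\quad E=XW^{-1}G\Psi^{-1}.
$$
Then $F^TF=\Delta^{-1}$ and $E^TE=\Psi^{-1}$.

**Lemma A.1** *The matrix $F^TE$ is symmetric and $F^TE\le I$. For all $w\in\mathbb R^k$ and $\lambda>0$,*
$$
\lambda\|Fw\|^2+\lambda^{-1}\|Ew\|^2\le(3/\eta)\,\lambda^{-1}\|(E-\lambda F)w\|^2 .
$$

PROOF. The gradient of (2) vanishes at $G$, so $MG\Delta^{-1}+W^{-1}G\Psi^{-1}=2G$. Write the two terms as $G+B_0$ and $G-B_0$, where $G^TB_0=0$. Then $F^TE=(G+B_0)^T(G-B_0)=I-B_0^TB_0$.

Let $\|w\|=1$. By Lemma 6.2 of CHS, deleting the direction $Gw$ from $G$ increases $L$ by $\log(w^T\Delta^{-1}w\cdot w^T\Psi^{-1}w)$. By the choice of $k$ the increase is at least $\eta$. Therefore
$$
\lambda\|Fw\|^2+\lambda^{-1}\|Ew\|^2\ge2\|Fw\|\|Ew\|\ge2+\eta .
$$
Subtracting $2w^TF^TEw\le2$ from the left side leaves at least the fraction $\eta/(2+\eta)\ge\eta/3$ of it. ∎

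**Splitting the new column.** Let $\Pi$ be the projection onto $\mathrm{span}(E,P_XF,Q_XF)$. It commutes with $P_X$, and $\Pi P_X$ and $\Pi Q_X$ have ranks at most $2k$ and $k$. Define
$$
\xi=\Pi x,\quad x_0=x-\xi,\quad X_0=(X,x_0),\quad V=X_0^TX_0,\quad \rho=\|Q_Xx_0\|.
$$
Given $(X,Y)$, the quantities $\xi$, $P_Xx_0$ and $\rho$ are independent. Also $\rho^2/\sigma^2$ is chi-squared on at least $N-j-k$ degrees of freedom. Since $n-p\ge u^2+11\ge 2u+10$,
$$
\sigma^4\,\mathbb E(\rho^{-4}\mid X,Y)\le4/(n-j)^2. \tag{8}
$$

Let $e$ be the last coordinate vector of $\mathbb R^{j+1}$ and let $o=V^{-1/2}e$, so that $\|o\|=1/\rho$. Put $Z=o\xi^T$ and $\zeta=\|Z\|=\|\xi\|/\rho$. For $H\in\mathbb R^{(j+1)\times k}$ define
$$
A_H=V^{1/2}HF^T,\qquad B_H=V^{-1/2}HE^T,\qquad D_H=B_H-A_H .
$$
Applying Lemma A.1 to each row in an eigenbasis of $V$ gives
$$
\|A_H\|^2+\|B_H\|^2\le(3/\eta)\|D_H\|^2. \tag{9}
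$$

Let $H_1$ denote the first $j$ rows of $H$. Call $H$ *admissible* if $\Pi XH_1=0$ and $\Pi XW^{-1}H_1=0$. These are at most $4k^2$ independent linear conditions, and they are determined by $(X,Y)$. Let $D^\circ$ be the orthogonal projection of $Z$ onto the space of all matrices $D_H$. Let $D$ be its projection onto the subspace in which $H$ is admissible.

**Lemma A.2** $\;L_k(X,x)-L_k(X)\le\|ZP_E\|^2-\|D\|^2+C\zeta^4/\eta$.

PROOF. Let $H$ be admissible, and put $G_+=\binom G0+H$ and $X_+=(X,x)=X_0+\xi e^T$. Define $W_+$ and $M_+$ from $X_+$. We bound the three terms of $L(G_+)$, writing $A=A_H$ and $B=B_H$.

First, $G^TH_1=\Psi E^TXH_1=0$, so $G_+^TG_+=I+H^TH$.

Second, $Q_YX_+G_+=Q_Y(F\Delta+\xi e^TH+X_0H)$ and $\Pi X_0H=0$. Hence
$$
G_+^TM_+G_+\le(F\Delta+\xi e^TH)^T(F\Delta+\xi e^TH)+H^TVH .
$$
Put $A_1=A+ZP_F$. Using $|\Delta+T|/|\Delta|=|I+FTF^T|$ and then the concavity of the log determinant,
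$$
\begin{aligned}
\log\frac{|G_+^TM_+G_+|}{|\Delta|}
&\le\log|I+A_1^TA_1-P_FZ^TZP_F+A^TZZ^TA|\\
&\le\log|I+A_1A_1^T|-\|ZP_F\|^2+\zeta^2(\|A_1\|^2+\|A\|^2).
\end{aligned} \tag{10}
$$

Third, let $\Phi=X_0V^{-1}(H-e\xi^TE\Psi)$. Then $P_X\Phi=XW^{-1}H_1$, and the columns of $Q_X\Phi$ are multiples of $Q_Xx_0$. Thus $\Pi\Phi=0$, and direct multiplication gives $X_+^T(E\Psi+\Phi)=G_+$. It follows that
$$
G_+^TW_+^{-1}G_+=(E\Psi+\Phi)^TP_{X_+}(E\Psi+\Phi)\le\Psi+\Phi^T\Phi .
$$
With $B_1=B-ZP_E$, this yields
$$
\log\frac{|G_+^TW_+^{-1}G_+|}{|\Psi|}\le\log|I+B_1B_1^T|. \tag{11}
$$

If $\zeta^2>\eta/3$, take $H=0$. Only the term in (11) then changes, and it increases by at most $\|ZP_E\|^2$. The lemma follows because $\|D\|^2\le\zeta^2\le3\zeta^4/\eta$.

If $\zeta^2\le\eta/3$, choose $H$ with $D_H=D$. By (9), $\|A\|^2+\|B\|^2\le3\zeta^2/\eta$ and $\|AB^T\|\le3\zeta^2/(2\eta)\le1/2$. Expanding,
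$$
A_1A_1^T+B_1B_1^T=AB^T+BA^T+\Xi,\qquad \Xi=DD^T-DZ^T-ZD^T+Z(P_E+P_F)Z^T .
$$
Here $\|\Xi\|\le5\zeta^2$ and $\mathrm{tr}\,\Xi=\|ZP_E\|^2+\|ZP_F\|^2-\|D\|^2$.

The Ostrowski–Taussky inequality (Horn and Johnson, 2013, Section 7.8) states that if a real square matrix has positive definite symmetric part, then its determinant is at least that of its symmetric part. Concavity followed by this inequality gives
$$
\begin{aligned}
\log|I+A_1A_1^T|+\log|I+B_1B_1^T|
&\le2\log|I+(AB^T+BA^T+\Xi)/2|\\
&\le2\log|I+AB^T+\Xi/2|\\
&\le2\log|I+AB^T|+\mathrm{tr}\,\Xi+C\zeta^4/\eta .
\end{aligned} \tag{12}
$$
The last line uses $2\log|I+T|=\log|I+T+T^T+T^TT|\le2\,\mathrm{tr}\,T+\|T\|^2$ with $T=(I+AB^T)^{-1}\Xi/2$.

Finally, $AB^T$ is similar to the symmetric matrix $HF^TEH^T$. This matrix has eigenvalues at least $-1/2$, and it is at most $HH^T$ by Lemma A.1. Hence $|I+AB^T|\le|I+H^TH|=|G_+^TG_+|$. Combining this with (10)–(12) proves the lemma. ∎

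The next lemma shows that admissibility costs little.

**Lemma A.3** $\;\|D^\circ\|^2-\|D\|^2\le4\zeta^2\kappa^2$, *where $\rho^2\kappa^2$ is a function of $(X,Y,P_Xx_0)$ and $\mathbb E(\rho^2\kappa^2\mid X,Y)\le24k^2\sigma^2/\eta$.*

PROOF. For $K\in\mathbb R^{j\times k}$ put $a_K=W^{1/2}KF^T$, $b_K=W^{-1/2}KE^T$ and $d_K=b_K-a_K$. The analogue of (9) holds, so $\langle K,K'\rangle_*=\langle d_K,d_{K'}\rangle$ is an inner product. There are at most $4k^2$ matrices $K_l$, orthonormal in this inner product and determined by $(X,Y)$, such that $H$ is admissible if and only if $\langle K_l,H_1\rangle_*=0$ for all $l$.

Let $t=W^{-1/2}X^Tx_0$, which is conditionally normal with mean zero and covariance at most $\sigma^2I$. Define
$$
\kappa^2=\rho^{-2}\sum_l\{\|b_{K_l}^Tt\|^2+(3/\eta)\|d_{K_l}^Tt\|^2\}.
$$
The bound on the conditional mean follows from $\|d_{K_l}\|=1$ and $\|b_{K_l}\|^2\le3/\eta$.

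The partitioned inverse formula gives
$$
V^{-1}=\mathrm{diag}(W^{-1},0)+\rho^2V^{-1}ee^TV^{-1},\qquad V^{-1}e=\rho^{-2}\binom{-W^{-1/2}t}{1}.
$$
Consequently, for $\bar K=\binom K0$ and any $H$,
$$
\langle D_{\bar K},D_H\rangle=\langle K,H_1\rangle_*+o^T(A_Ha_K^T-B_Hb_K^T)t,\qquad
\langle D_{\bar K},Z\rangle=-o^TZb_K^Tt. \tag{13}
$$
Write $D^\circ=D_{H^\circ}$. For $H=H^\circ$ the two left sides in (13) are equal, and so
$$
\langle K,H_1^\circ\rangle_*=o^T\{(D^\circ-Z)b_K^T+A_{H^\circ}d_K^T\}t .
$$
Now $\|D^\circ-Z\|\le\zeta$ and $\|A_{H^\circ}\|^2\le3\zeta^2/\eta$. Thus $K=\sum_l\langle K_l,H_1^\circ\rangle_*K_l$ satisfies $\|K\|_*^2\le2\zeta^2\kappa^2$.

The matrix $H^\circ-\bar K$ is admissible. Using (13) with $H=\bar K$ and then the Cauchy–Schwarz inequality,
$$
\|D^\circ\|^2-\|D\|^2=\|D^\circ-D\|^2\le\|D_{\bar K}\|^2
=\|K\|_*^2+\rho^{-2}\|b_K^Tt\|^2\le2\zeta^2\kappa^2(1+\kappa^2).
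$$
This proves the lemma if $\kappa\le1$. If $\kappa>1$, use $\|D^\circ\|\le\zeta$. ∎

**Proof of (7).** By Lemmas A.2 and A.3, (7) holds with
$$
U=\|ZP_E\|^2-\|D^\circ\|^2,\qquad R=4\zeta^2\kappa^2+C\zeta^4/\eta .
$$
The bound on $\mathbb ER$ follows from (8), conditional independence and $\mathrm{rank}\,\Pi\le3k$.

Let $(\lambda_i,q_i)$ be the eigenpairs of $V$. Then $q_i^TD_H=\lambda_i^{-1/2}q_i^TH(E-\lambda_iF)^T$, and the rows $q_i^TH$ vary freely. The projection $D^\circ$ can therefore be computed row by row, giving
$$
U=\rho^{-2}\xi^T(P_E-\bar P)\xi,\qquad \bar P=\sum_i\rho^2(q_i^To)^2\,P_{E-\lambda_iF}.
$$
The weights sum to one, and each $E-\lambda_iF$ has rank $k$ by Lemma A.1. So $P_E-\bar P$ has trace zero and squared norm at most $2k$. Its range lies in that of $\Pi$. Both it and $\rho$ are functions of $(X,Y,x_0)$, given which $\xi\sim N(0,\sigma^2\Pi)$. Hence $U$ has conditional mean zero and conditional variance at most $4k\sigma^4/\rho^4$. An application of (8) completes the proof. ∎

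### Proposition 3.2

Let $z\in\mathbb R^p$ and $\varepsilon\in\mathbb R^r$ be independent standard normal vectors. For $t>1$ put
$$
x=Dz,\qquad D=\mathrm{diag}(t^2,t^4,\dots,t^{2m},1,\dots,1),\qquad y=A^Tz+\varepsilon .
$$
Here the first column of $A$ is $a=(t,t^2,\dots,t^m,0,\dots,0)^T$ and the others are zero. This model is in $\mathcal H_m$, with $\Gamma$ spanning the first $m$ coordinates. Fix a sample of $(z,\varepsilon)$ with nonsingular sample covariance, and let $t\to\infty$.

Let $\widehat G$ minimize $\ell$, and put $Q=Q_{\widehat G}$ and $\Pi=DQD^{-1}$. Identify the variable $w^Tz+c^T\varepsilon$ with $(w,c)$. The projection onto the span of $\widehat G_0^Tx$ along the span of $(\widehat G^Tx,y)$ is
$$
(w,c)\mapsto(\Pi(w-Ac),0).
$$
We have $\ell(\widehat G)\le\ell(\Gamma)$, and $\ell(\Gamma)$ does not depend on $t$. By (1), the smallest angle between the two spans, in the fixed sample inner product, is bounded away from zero. So $\Pi$ and $\Pi a$ are bounded.

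For $i\le m$,
$$
(\Pi a)_i=\sum_{j<i}\Pi_{ij}t^j+t^iQ_{ii}+\sum_{i<j\le m}t^{2i-j}Q_{ij}=t^i\{Q_{ii}+O(1/t)\}.
$$
Thus $Q_{ii}\to0$ for $i\le m$. Since $Q$ is a projection of rank $p-m$, it follows that $Q\to Q_\Gamma$. The last $p-m$ rows of $\Pi$ then tend to $(0,I)$, and the last $p-m$ entries of $\Pi a$ tend to zero. In particular, $\mathrm{span}(D\widehat G)=\ker\Pi$ tends to $\mathrm{span}(\Gamma)$.

Since $a-\Pi a\in\ker\Pi$, the residuals of $y$ on $\widehat G^Tx$ are those of $\varepsilon+(\Pi A)^Tz$ on $(D\widehat G)^Tz$. They converge to the residuals of $\varepsilon$ on $\Gamma^Tz$. Fischer's inequality $|S_x|\le|S_{\widehat G^Tx}||S_{\widehat G_0^Tx}|$ now gives
$$
T_m/n\ge\log|S_{y|\widehat G^Tx}|-\log|S_{y|x}|\;\longrightarrow\;\log|S_{\varepsilon|\Gamma^Tz}|-\log|S_{\varepsilon|z}|=-\log\Lambda .
$$
Fatou's lemma completes the proof. ∎

### Corollary 3.1

The negative logarithm of a $\mathrm{Beta}(a,1/2)$ variable has mean $1/(2a)+O(a^{-2})$. Its variance is
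$$
\sum_{l\ge0}\{(a+l)^{-2}-(a+l+1/2)^{-2}\}\in[\,1/(2a^2),\ 1/a^2\,].
$$
Summing over (4) gives (5) and $w_\alpha=a_n+O(\sqrt p)$ under the conditions of (a). In general it gives $s^2:=\mathrm{var}(\log\Lambda)\ge2rv$.

(a) By Proposition 3.2, a valid critical value is at least $w_\alpha$. By (6) and Markov's inequality, $w_{\alpha/2}+2Cm^2n\sqrt v/\alpha$ is valid. Finally, $n\sqrt v=O(\sqrt p)$.

(b) The lower bound is Proposition 3.2. The upper bound is trivial for $r=1$. For $r\ge2$, grouping (4) by $j$ writes $\Lambda$ as a product of independent beta variables with second parameter $r/2\ge1$. Their logarithms have log-concave densities, and hence so does $\log\Lambda$. A log-concave density with variance $s^2$ is at most $1/s$ (Lovász and Vempala, 2007, Lemma 5.5). So for every $h>0$,
$$
\Pr(T_m>w_\alpha)\le\alpha+h/s+Cm^2\sqrt v/h .
$$
Take $h=smr^{-1/4}$. ∎

### Proposition 4.1

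Retain $\Gamma^Tx$ and $b=\lfloor\epsilon(p-m)\rfloor$ of the population principal components of $\Gamma_0^Tx$, where $\epsilon\le1/9$ will be chosen later. Put $g=b/N$. Apply Proposition 3.1 with $u=m$ and with $m+b$ in place of $m$. It shows that restoring the other predictors raises $L_m$ by at most $O_p(\sqrt p/n)$. In view of (3) and (5), it suffices to find a $G$ for the retained predictors such that
$$
L(G)\le L_m(\Gamma^Tx)-cg^2+O_p(\sqrt p/n). \tag{14}
$$

Reduce to $N$ rows as before and divide the data by $\sqrt N$. Write the data on $\Gamma^Tx$ and $y$ as $OE$ and $OY_0$, where $O\in\mathbb R^{N\times(m+r)}$ is semi-orthogonal. Put
$$
\Omega=E^TE,\qquad \Delta=E^TQ_{Y_0}E,\qquad F=Q_{Y_0}E\Delta^{-1}.
$$
Then $F^TE=I$, $P_F=Q_{Y_0}$ and $L_m(\Gamma^Tx)=\log|\Delta|-\log|\Omega|$. Define
$$
K_\lambda=\lambda^{-1}(E-\lambda F)^T(E-\lambda F)=(\Omega/\lambda+\lambda\Omega^{-1}-2I)+\lambda(\Delta^{-1}-\Omega^{-1}).
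$$
Both summands are positive semi-definite. In the population, $\Delta^{-1}-\Omega^{-1}=\Gamma^T\beta\Sigma_{y|x}^{-1}\beta^T\Gamma$. A null vector of the population $K_\lambda$ would thus be an eigenvector of $\mathrm{var}(\Gamma^Tx)$ orthogonal to $\Gamma^T\beta$. This is impossible because the envelope has dimension $m$.

After a rotation, the $b$ retained immaterial columns are $O_2D^{1/2}$, where $D=\mathrm{diag}(\lambda_i)$. The matrix $O_2$ is uniformly distributed over semi-orthogonal matrices, independently of $D$ and of the data on $(\Gamma^Tx,y)$. With probability tending to one, the $\lambda_i$ lie in a fixed compact subset of $(0,\infty)$. By compactness and the law of large numbers, so do $\|\Omega-\Delta\|$ and the eigenvalues of $\Omega$, $\Delta$ and all the $K_{\lambda_i}$. These bounds do not depend on $\epsilon$, and we work on this event.

Let $u_i^T$ be the rows of $U=O_2^TO$. Take $G=\binom IH$, where row $i$ of $H$ is $\lambda_i^{-1/2}u_i^T(E-\lambda_iF)K_{\lambda_i}^{-1}$. Put
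$$
M_s=N^{-1}\sum_i\lambda_i^sK_{\lambda_i}^{-1}=O(g),\qquad s=-1,0,1 .
$$
For bounded weights $\phi_i$ independent of $O_2$, the matrix $\sum_i\phi_iu_iu_i^T$ has conditional mean $N^{-1}\sum_i\phi_iI$, and its entries have conditional variance $O(b/N^2)$. The following identities therefore hold up to $O_p(\sqrt p/n)$, an error that we now suppress:
$$
H^TD^sH=M_s,\qquad U^TU=gI,
$$
$$
R_+:=U^TD^{1/2}H=EM_0-FM_1,\qquad R_-:=U^TD^{-1/2}H=EM_{-1}-FM_0 .
$$

Put $B=\Delta^{-1}M_1-M_0$. Summing $K_{\lambda_i}K_{\lambda_i}^{-1}=I$ shows that $\Omega M_{-1}-gI=M_0-B$. The first matrix in (2) is
$$
(E+R_+)^TP_F(E+R_+)+M_1-R_+^TR_+=(I+M_0)\Delta(I+M_0)-M_1-M_0\Omega M_0 .
$$
By the partitioned inverse formula, the second is
$$
M_{-1}+\frac{(I-E^TR_-)^T\Omega^{-1}(I-E^TR_-)}{1-g}
=(I+B)^T\Omega^{-1}(I+B)+(M_{-1}-g\Omega^{-1})+O(g^3).
$$
The third is $I+M_0$.

Up to $O(g^3)$, the log determinant of the first matrix is
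$$
\log|\Delta|+2\log|I+M_0|+\mathrm{tr}\{-(M_0+B)+2(M_0+B)M_0-\tfrac12(M_0+B)^2-\Delta^{-1}M_0\Omega M_0\},
$$
and that of the second is
$$
-\log|\Omega|+\mathrm{tr}\{2B-B^2+(M_0-B)-2(M_0-B)B-\tfrac12(M_0-B)^2\}.
$$
In the sum, the first-order terms inside the traces cancel, as do all terms involving $B$. Therefore
$$
L(G)-L_m(\Gamma^Tx)=\mathrm{tr}(M_0^2)-\mathrm{tr}(\Delta^{-1}M_0\Omega M_0)+O(g^3)+O_p(\sqrt p/n).
$$
Diagonalizing $\Delta$ shows that $\mathrm{tr}(\Delta^{-1}M_0\Delta M_0)\ge\mathrm{tr}(M_0^2)$. The leading term is thus at most $-\mathrm{tr}\{\Delta^{-1}M_0(\Omega-\Delta)M_0\}$. This is at most $-2cg^2$ for some $c>0$, because $M_0/g$ is bounded below and $\Omega-\Delta\ge0$ is bounded away from the zero matrix. A small fixed $\epsilon$ absorbs the $O(g^3)$ term and gives (14). ∎

### Proposition 4.2

(a) Let $|\theta|\le1$. If $x_*$ is omitted from the predictors, the resulting model satisfies the conditions of Proposition 4.1. Its statistic is therefore at most $a_n-cp^2/n+O_p(\sqrt p)$.

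Extend the minimizing $G$ by a zero row for $x_*$. Let $X$ be the data on the other predictors and $Y$ the response data, reduced to $N$ rows, and let $x_*$ now denote the corresponding data column. By (1), $\ell$ increases by
$$
\log\{1+\|Px_*\|^2/\|Q_{(X,Y)}x_*\|^2\},
$$
where $P$ is a projection of rank $m+r$ determined by $(X,Y)$.

Given $(X,Y)$, the column $x_*$ is $N(\mu,\tau^2I)$, with $\mu\in\mathrm{span}(X,Y)$ and $\tau^2$ bounded away from zero and infinity. The entries of $\mu$ are independent normal variables with variance $O(\theta^2)$, so $\|\mu\|^2\le Cn\theta^2$ with probability tending to one. The increase is thus at most $C\theta^2+O_p(1/n)$, and
$$
T_m\le a_n-cp^2/n+Cn\theta^2+O_p(\sqrt p).
$$
Choose $c'\le1$ with $Cc'^2\le c/2$. By Proposition 3.2, $c_n\ge w_\alpha=a_n+O(\sqrt p)$. Since $(p^2/n)/\sqrt p\to\infty$, the conclusion follows.

(b) Let $\mu_k=\Sigma_{xy}^T\Sigma_x^k\Sigma_{xy}$ and let $\delta$ be the determinant of $(\mu_{i+j})_{0\le i,j\le m}$. This is the Gram determinant of the first $m+1$ Krylov vectors. It vanishes exactly when the envelope has dimension at most $m$ (CHS, Section 3.2). We estimate the $\mu_k$ without bias, an idea used by Kong and Valiant (2018).

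Take $2m+2$ disjoint subsamples of size $\lfloor n/(2m+2)\rfloor$. In $\mu_k$, replace each of the $k+2$ factors by its unbiased estimator from a different subsample. Let $\varphi$ and $\hat\varphi$ be the largest eigenvalues of $\Sigma_x$ and $S_x$, and scale the variables so that $\varphi=\mathrm{var}(y)=1$.

Let $S$ be any one of the estimated factors, and let $a$ and $b$ be conforming unit vectors. For $p\le n$, normal moment formulas give $\mathrm{var}(a^TSb)\le C/n$ and $\mathbb E\|Sb\|^2\le C$. Replacing the factors one at a time shows that $\hat\mu_k-\mu_k=O_p(n^{-1/2})$ uniformly. The same then holds for the plug-in error $\hat\delta-\delta$.

Reject when
$$
\hat\delta>n^{-1/4}S_y^{\,m+1}\hat\varphi^{(m+1)^2}.
$$
This rule is unaffected by the scaling. Both $S_y$ and $\hat\varphi$ exceed $1/2$ with probability tending to one uniformly, so the size tends to zero. Under the stated alternatives $\delta$ is a fixed positive number, while $S_y$ and $\hat\varphi$ are $O_p(1)$. Hence the power tends to one. ∎
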